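# On Information Regularization Without Knowledge of the Marginal

Claude

*Autonomous unpublished manuscript*

## Abstract

Information regularization saves labels by using the exact marginal distribution of the data, an object that in general takes exponentially many samples to estimate. We show that a moderate unlabeled sample can take its place, for every marginal on $\mathbb R^d$. Suppose that a learner who knows the marginal needs $n$ labels to learn the conditionals whose regularizer is at most $\gamma$. We give an algorithm that sees only samples and learns every conditional with little local information at resolution $\mathrm{polylog}(nd)/\sqrt\gamma$. At fixed accuracy it uses $O(n)$ labels and time quasi-polynomial in $n$ and $d$. The proof shows that a small label complexity forces the marginal to split into clusters that satisfy a Poincaré inequality, and that such a cluster is determined, up to noise, by its moments of logarithmic degree. We also prove that polynomially many samples do not suffice, and that the cost becomes exponential at a resolution only polylogarithmically finer.

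## 1 INTRODUCTION

Suppose that we must classify points of $\mathbb R^d$ from a few labeled examples and many unlabeled ones. Information regularization (Szummer and Jaakkola, 2003; Corduneanu and Jaakkola, 2003) prefers conditionals under which the position of a point inside a small region says little about its label. Corduneanu and Jaakkola bound the number of labels this principle needs when $d=1$ and the marginal $p$ is known. They leave higher dimensions open, and for computation from a finite sample they restrict the conditional to a parametric family. We ask whether the nonparametric principle can be carried out from samples in high dimension.

The difficulty is that the class of admissible conditionals depends on $p$. Methods that estimate the density need unlabeled samples exponential in the dimension of the data (Rigollet, 2007; Singh, Nowak, and Zhu, 2008; Azizyan, Singh, and Wasserman, 2013). Guarantees that avoid this cost assume that a given kernel or network class contains the relevant functions (Cabannes et al., 2021; Wei et al., 2021; HaoChen et al., 2021), or that $p$ is log-concave (Bizeul and Klartag, 2025). Dughmi and Pour (2026) compare learners with and without knowledge of the marginal, for a hypothesis class fixed in advance.

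We assume only that the principle would succeed if $p$ were known. The marginal need not have a density, moments, convexity or low intrinsic dimension. To our knowledge no subexponential guarantee was available in this generality, even with unlimited computation.

The argument has three steps. We first show that a small label complexity implies the cluster assumption. We then show that clusters which remain distinguishable under noise must differ in their low moments. Finally, we recover those moments one degree at a time. The last step extends the clustering of Poincaré mixtures (Kothari, Steinhardt, and Steurer, 2018; Liu and Li, 2022) from separated means to statistical separation under noise.

## 2 LOCAL INFORMATION AND LABEL COMPLEXITY

Throughout, $Z$ is an independent standard Gaussian vector, $\varphi_s$ is the density of $\sqrt sZ$, and $|\cdot|$ is the Euclidean norm of a vector or tensor. The letters $C,c$ denote positive universal constants. Running times count real arithmetic operations.

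### 2.1 LOCAL INFORMATION AT A FINITE RESOLUTION

Let $X\sim p$, and let the label $Y$ be drawn from a probability vector $h(X)$ over finitely many classes. The information regularizer is

$$\mathcal R(h)=\int\sum_y \frac{|\nabla h_y|^2}{h_y}\,dp .$$

It arises by averaging the mutual information between $X$ and $Y$ over small regions, dividing by their squared diameter, and letting them shrink. With Gaussian windows of width $\sigma$ as the regions, the average before the limit is

$$I_\sigma(h)=I(X;Y\mid X+\sigma Z).$$

A learner that sees only samples must work at a positive resolution, since it cannot detect arbitrarily thin gaps in the support.

For regular marginals the regularizer controls $I_\sigma$. If $\log p(x)-|x|^2/(4\sigma^2)$ is concave, the posterior of $X$ given $X+\sigma Z$ is $1/(2\sigma^2)$-strongly log-concave. Its logarithmic Sobolev inequality, applied to each $h_y$, gives

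$$I_\sigma(h)\le\sigma^2\mathcal R(h).\tag{1}$$

We write $\mathrm{err}_\sigma$ for the Bayes error of predicting $Y$ from $X+\sigma Z$.

### 2.2 THE LEARNING GUARANTEE

Let $\mathcal I_\gamma(p)$ be the class of smooth binary conditionals with $\mathcal R(h)\le\gamma$, each identified with the probability of one class. The *label complexity* $n_p(\gamma,\epsilon)$ is the least number of labeled examples from which some learner achieves

$$\mathrm E\|\hat h-h\|_{L^2(p)}^2\le\epsilon\qquad\text{for all }h\in\mathcal I_\gamma(p).$$

This learner knows $p$ exactly and may take unlimited time. Theorem 2 of (Corduneanu and Jaakkola, 2003) bounds $n_p$ in one dimension.

**Theorem 1** *Let $n\ge1$, $\gamma>0$ and $0<\epsilon\le1/100$. Put $\omega=nd/\epsilon$ and $\ell=\log\omega$, let $q\in[2,\ell]$ be a power of two, and set*

$$\sigma^2=C\ell^9\omega^{C/q}/\gamma .$$

*There is an algorithm that takes $(n,\gamma,\epsilon,q)$, uses $\omega^{Cq^2}$ unlabeled and $Cn\epsilon^{-2}\log^2(1/\epsilon)$ labeled examples, runs in time $\omega^{Cq^3}$, and returns a randomized predictor $\hat h$. For every distribution $p$ on $\mathbb R^d$ with $n_p(\gamma,\epsilon)\le n$, and every conditional $h$:*

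*(a) $\mathrm E|\hat h(X)-h(X)|^2\le44\,I_\sigma(h)+C\epsilon$.*

*(b) If the labels are binary, the class favored by $\hat h$ is wrong with probability at most $\mathrm{err}_{\sigma/\epsilon}+C\epsilon$.*

With $q$ of order $\ell$, the resolution is $\sigma^2=O(\ell^9/\gamma)$ and the time is $e^{O(\ell^4)}$. With constant $q$ the time is polynomial, and the loss in resolution is an arbitrarily small power of $\omega$. When (1) applies, the algorithm learns all of $\mathcal I_{\epsilon/\sigma^2}(p)$ to error $C\epsilon$.

Sections 3 to 5 prove the theorem, and Section 6 gives the lower bounds.

## 3 FROM LABEL COMPLEXITY TO CLUSTERS

Call a distribution $\mu$ a *$P$-cluster* if it satisfies the Poincaré inequality

$$\mathrm{Var}_\mu f\le P\int|\nabla f|^2d\mu$$

for all locally Lipschitz $f\in L^2(\mu)$. Such a distribution has an exponential moment.

Clusters make learning easy. Suppose that $p$ is a mixture of $N$ $P$-clusters. Since $\mathcal R(h)\ge4\int|\nabla h|^2dp$, every $h\in\mathcal I_\gamma(p)$ is within mean square error $P\gamma/4$ of its cluster averages. A learner who knows $p$ can draw the cluster of each example from its posterior and average the labels within clusters. Therefore

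$$n_p(\epsilon/P,\epsilon)\le CN/\epsilon.\tag{2}$$

The next theorem is a converse for arbitrary marginals. Its proof combines a variational form of expander decomposition (Kannan, Vempala, and Vetta, 2004) with the counting argument of (Benedek and Itai, 1991).

**Theorem 2** *If $n_p(\gamma,\epsilon)\le n$, with $n\geq 1$ and $\epsilon\le1/100$, then*

$$p=\sum_{j=1}^Nw_jp_j+p_0,\qquad N\le8n\log(1/\epsilon),\qquad w_j\ge8\epsilon/n,$$

*where $p_0$ is a nonnegative measure of mass at most $64\epsilon$, and for $j\ge1$ each $p_j*\varphi_{1/\gamma}$ is a $P$-cluster with $P=512\log_2^2(16n)/\gamma$.*

**Proof** Put $s=1/\gamma$, $\alpha=1/(16n)$ and $\beta=1/(4\log_2(1/\alpha))$. Let $\nu$ be any distribution with $64\epsilon\,\nu\le p$. We find a distribution $\nu'$ and a weight $w\ge2\alpha$ such that $w\nu'\le\nu$ and $\nu'*\varphi_s$ is a $P$-cluster. The theorem follows by applying this repeatedly to the normalized remainder of $p$, until the remainder has mass below $64\epsilon$.

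Let $X\sim\nu$ and $\tilde X=X+\sqrt sZ$. Assign to $X$ an index $J\in\{1,\dots,32n\}$ with probabilities $\pi_j(X)$. Write $v_j=\Pr[J=j]$, and let

$$e(\pi)=1-\int\max_j\,(\pi_j\nu)*\varphi_s$$

be the error of the best guess $\hat J(\tilde X)$. Choose $\pi$ to minimize

$$e(\pi)-\beta\sum_jv_j\log_2\frac1{\max(v_j,\alpha)}.\tag{3}$$

A minimizer exists: the assignments form a weak-* sequentially compact set, on which (3) is continuous by dominated convergence. A constant index gives the value zero, so the minimizer has $e(\pi)\le1/4$.

*Some index has $v_j\ge2\alpha$.* Suppose not. Take independent uniform signs $\zeta_j$, and put $G=\zeta_{\hat J}*\varphi_s$ and $h=(1+G)/2$. A Gaussian average of a $[0,1]$-valued function satisfies $|\nabla h|^2\le h(1-h)/s$, by Bessel's inequality. Hence $h\in\mathcal I_\gamma(p)$.

Run the learner on $h$, clip its output to $[0,1]$, and let $\hat G=2\hat h-1$. Then $\mathrm E\|\hat G-G\|^2_{L^2(\nu)}\le1/16$. Since $\mathrm E[\zeta_JG(X)]=1-e(\pi)\ge3/4$, we obtain

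$$\mathrm E[\zeta_J\hat G(X)]\ge1/2 .$$

Now fix the training points and the learner's randomness, which are independent of $\zeta$. There are at most $2^n$ possible outputs. For each, the correlation with $\zeta_J$ is a sum $\sum_j\zeta_jb_j$ with $|b_j|\le v_j$, so that $\sum_j b_j^2\le2\alpha$. The expected maximum of $2^n$ such sums is at most $\sqrt{4\alpha n\log2}<1/2$. This is a contradiction.

*A heavy index gives a cluster.* Let $w=v_j\ge2\alpha$ and $\nu'=\pi_j\nu/w$. The two lightest indices have total mass at most $\alpha$. Merging them does not increase (3), so we may assume that one index is unused.

Given a set $A$ with $\nu'(A)\le1/2$, move the part of index $j$ that lies in $A$ to the unused index. The sum in (3) increases by at least $w\nu'(A)$. The error increases by at most $w\int\min(f,g)$, where $f=(1_A\nu')*\varphi_s$ and $g=(1_{A^c}\nu')*\varphi_s$. By minimality,

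$$\int\frac{fg}{f+g}\ge\frac12\int\min(f,g)\ge\frac\beta2\,\nu'(A).$$

Now let $X\sim\nu'$, and consider the reversible chain that adds noise to $X$ and resamples from the posterior. The left side above is its stationary flow from $A$ to $A^c$. By Cheeger's inequality (Lawler and Sokal, 1988), its spectral gap is at least $(\beta/2)^2/8$. Equivalently, the squared maximal correlation of $X$ and $\tilde X$ is at most $1-\beta^2/32$. Conditioning on $X$ and using the Gaussian Poincaré inequality,

$$\mathrm{Var}\,F(\tilde X)\le s\,\mathrm E|\nabla F(\tilde X)|^2+(1-\beta^2/32)\,\mathrm{Var}\,F(\tilde X).$$

Thus $\nu'*\varphi_s$ is a cluster with constant $32s/\beta^2=P$. □

## 4 CLUSTERS AND THEIR MOMENTS

We identify a homogeneous polynomial in $z\in\mathbb R^d$ with its symmetric tensor, and write $f_i$ for the degree $i$ part of a power series $f$. Symmetrization is an orthogonal projection, so $|f_ig_j|\le|f_i||g_j|$.

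For a 1-cluster $\mu$ and $X\sim\mu$, define

$$M_\mu(z)=\mathrm E\,e^{z\cdot X},\qquad a(x)=e^{z\cdot x}/M_\mu(z).$$

The coefficients $a_i(x)$ are the Appell polynomials of $\mu$, which Liu and Li (2022) also use together with the Poincaré inequality. We have $a_0=1$ and $\mathrm Ea_i(X)=0$ for $i\ge1$. For a symmetric tensor $T$, the gradient of $\langle T,a_i\rangle$ is the contraction of $T$ with $a_{i-1}$. Applying the Poincaré inequality $i$ times gives $\mathrm E\langle T,a_i(X)\rangle^2\le|T|^2$. By duality,

$$|\mathrm E[f(X)a_i(X)]|\le\|f\|_{L^2(\mu)}.\tag{4}$$

### 4.1 MATCHING MOMENTS

Gatmiry, Kelner, and Lee (2024) learn Gaussian mixtures by approximating posterior means with piecewise polynomials. We need a polynomial approximation that uses only the Poincaré inequality of the prior, and no property of the posterior.

**Lemma 3** *Let $\mu$ be a 1-cluster, $q\ge1$ an integer, $s\ge8q$ and $\tilde X=X+\sqrt sZ$. For every $f\in L^2(\mu)$, the function $\mathrm E[f(X)\mid\tilde X]$ is within $L^2$ distance $(4q/s)^{q/2}\|f\|$ of the polynomials in $\tilde X$ of degree less than $q$.*

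**Proof** Let $r(\tilde X)$ be the residual of the orthogonal projection onto these polynomials, and put $F(x)=\mathrm E\,r(x+\sqrt sZ)$. The density of $\tilde X$ is bounded below by a multiple of $\exp(-(|x|+\rho)^2/2s)$ for some $\rho$, so $F$ is smooth. Let $u_j=\|\nabla^jF\|_{L^2(\mu)}$. Bessel's inequality for the Hermite polynomials in $Z$ gives

$$u_j\le\sqrt{j!}\,s^{-j/2}\|r\|.\tag{5}$$

Consider the power series

$$\frac{e^{z\cdot\tilde X/s}}{\mathrm E\,e^{z\cdot\tilde X/s}}=\frac{e^{z\cdot X/s}}{M_\mu(z/s)}\cdot e^{z\cdot Z/\sqrt s-|z|^2/2s}.$$

Its coefficient of degree $j$ is a polynomial of degree $j$ in $\tilde X$, and so is orthogonal to $r$ when $j<q$. Multiplying the last factor by $r$ and averaging over $Z$ gives $F(X+z)$. Therefore

$$\sum_{i=0}^j\frac{s^{-i}}{(j-i)!}\,\mathrm{Sym}\,\mathrm E\big[a_i(X)\otimes\nabla^{j-i}F(X)\big]=0\qquad(j<q).$$

We isolate the term $i=0$, which is $\mathrm E\nabla^jF/j!$, and bound the others by (4). The Poincaré inequality then gives

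$$u_j\le u_{j+1}+|\mathrm E\nabla^jF|\le u_{j+1}+\sum_{i=1}^j(j/s)^iu_{j-i}.$$

It follows by induction that $u_j\le2u_{j+1}$ for $j<q$. Indeed, the earlier cases give $u_{j-i}\le2^iu_j$, and $j/s\le1/8$, so the sum is at most $u_j/3$.

With (5) we obtain $u_0\le2^qu_q\le(4q/s)^{q/2}\|r\|$. Finally, $\|r\|^2=\mathrm E[fF]\le\|f\|u_0$. □

**Theorem 4** *Let $\mu,\nu$ be $P$-clusters on $\mathbb R^d$ with the same moments up to degree $2q$. For $t\ge2$ and $s=4qtP$,*

$$\mathrm{TV}(\mu*\varphi_s,\nu*\varphi_s)^2\le d\,t^{-q}.$$

**Proof** Scale so that $P=1$. For $s\ge8q$, let $f,g$ be the two smoothed densities, and put

$$m=\frac{f+g}2,\qquad\rho=\frac{f-g}{f+g},\qquad D(s)=\int m\rho^2 .$$

Then $\mathrm{TV}^2\le D(s)\le\mathrm{TV}$, so $D(s)\to0$ as $s\to\infty$. The heat equation gives $\partial_s(m\rho^2)=\frac12\Delta(m\rho^2)-m|\nabla\rho|^2$. We integrate against expanding cutoff functions and use $\rho=\tanh(\frac12\log(f/g))$ to get

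$$-D'(s)=\int m|\nabla\rho|^2\le\frac12\int\min(f,g)\,|\nabla\log f-\nabla\log g|^2 .$$

The vector $s(\nabla\log f-\nabla\log g)$ is the difference between the posterior means of $X$ under $\mu$ and under $\nu$. Their least squares approximations of degree less than $q$ are the same polynomial, because the normal equations involve only moments up to degree $2q$. Each coordinate of $X$ has variance at most one, so Lemma 3 bounds each mean square approximation error by $d(4q/s)^q$. Hence

$$-D'(s)\le2d\,s^{-2}(4q/s)^q .$$

Integrating from $4qt$ to infinity proves the claim. □

Thus moments of degree $O(\log d)$ determine a 1-cluster up to noise of variance $O(\log d)$. Other links between moments and the heat flow are studied in the recent preprint (arXiv:2612.27425).

### 4.2 APPROXIMATELY MATCHING MOMENTS

From now on put $k=2q$, and discard all terms of a power series above degree $k$. For $R\ge1$ the norm

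$$\|f\|_R=\sum_{i=0}^k|f_i|R^{-i}$$

satisfies $\|fg\|_R\le\|f\|_R\|g\|_R$.

**Lemma 5** *Let $\mu,\nu$ be 1-clusters with $\|M_\mu/M_\nu-1\|_R\le\delta\le1/36$. For $t\ge2$ and $s\ge5k^3R^2t$,*

$$\mathrm{TV}(\mu*\varphi_s,\nu*\varphi_s)\le5\delta+\sqrt d\,t^{-q/2}.$$

The proof, in Appendix A, perturbs part of the noise so that the moments match exactly.

## 5 LEARNING FROM A FINITE UNLABELED SAMPLE

We now prove Theorem 1. The algorithm replaces every point $X$, in training and in prediction, by $X'=X+\gamma^{-1/2}Z$ with fresh noise. Choose units in which the constant $P$ of Theorem 2 equals one. Up to mass $64\epsilon$, the law of $X'$ is then a mixture of 1-clusters $\mu_1,\dots,\mu_N$ with weights $w_j$. Write $M_j=M_{\mu_j}$, and fix

$$\eta=1/1000,\qquad R=Cq\ell\,\omega^{C/q},\qquad\|\cdot\|=\|\cdot\|_R .$$

### 5.1 CANDIDATE MOMENTS

For polynomials $A,B$ in a vector $T$, write $A\preceq B$ if $B-A$ is a sum of squares. We use the following result (Kothari and Steinhardt, 2017; Kothari, Steinhardt, and Steurer, 2018).

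*List decoding of means.* There is an algorithm that, given $S$ points in $\mathbb R^D$ and parameters $\alpha,B,q$, returns $O(1/\alpha)$ vectors in time $(SD)^{O(q)}$. Suppose that some subset of at least $\alpha S$ points $x$, and some vector $b$, satisfy

$$\operatorname{average}\,\langle T,x-b\rangle^{2q}\preceq B^{2q}|T|^{2q}.$$

Then one of the returned vectors is within $CB\alpha^{-C/q}$ of $b$.

Kothari and Steinhardt derive such a certificate for linear functions of a Poincaré distribution. Appendix A extends it to Appell polynomials of every degree.

**Lemma 6** *For a 1-cluster, any power of two $r$, and symmetric tensors $T$ of order $i$,*

$$\mathrm E\langle T,a_i(X)\rangle^{2r}\preceq(2r)^{2ri}|T|^{2r}.$$

We build lists $\mathcal L_0,\dots,\mathcal L_k$ of power series with constant term one, starting from $\mathcal L_0=\{1\}$. At stage $i$ we draw a fresh unlabeled sample, and do the following for each $m\in\mathcal L_{i-1}$:

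1. Map every sample point $x$ to the tensor $(e^{z\cdot x}/m)_i$.
2. Run the list decoder on these tensors, with $\alpha=4\epsilon/n$ and $B=8qR^{i-1}$.
3. For each returned tensor $\hat b$, put $m\cdot(1+\hat b)$ in $\mathcal L_i$.

The final list $\mathcal L=\mathcal L_k$ has size at most $\omega^{Cq}$.

**Lemma 7** *With $\omega^{Cq^2}$ unlabeled examples, and with probability at least $1-\epsilon$, every cluster $j$ has a candidate $m_j\in\mathcal L$ with $\|M_j/m_j-1\|\le\eta$.*

**Proof** We show by induction on $i$ that for some $m\in\mathcal L_i$ the series $b=M_j/m$ satisfies $|b_l|\le(\eta/k)R^l$ for $1\le l\le i$.

Take such an $m$ from stage $i-1$, and let $a$ be the Appell series of $\mu_j$. Since $e^{z\cdot x}/m=a(x)b$, the tensor in step 1 equals

$$b_i+V(x),\qquad V=\sum_{l=1}^ia_lb_{i-l}.$$

The coefficients of $b$ that occur in $V$ satisfy $|b_{i-l}|\le R^{i-l}$. Apply Lemma 6 to the contraction of $T$ with each of them. The triangle inequality for $2q$-th moments respects $\preceq$, because the convexity inequality for $u^{2q}$ is a nonnegative binary form and hence a sum of squares. Since $\sum_{l\geq1}(2q)^lR^{i-l}\le4qR^{i-1}$, we get

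$$\mathrm E\langle T,V\rangle^{2q}\preceq(B/2)^{2q}|T|^{2q}.$$

The same argument with $2q$ in place of $q$ gives $\mathrm E\langle T,V\rangle^{4q}\le B^{4q}|T|^{4q}$.

The tensors lie in a space of dimension $D\le d^k$. With $S_j$ points from cluster $j$, the empirical average of $V^{\otimes2q}$ differs from its expectation by a tensor $E$ with $\mathrm E|E|^2\le D^{2q}B^{4q}/S_j$. For a sample of size $\omega^{Cq^2}$, except with probability $\epsilon/(Nk)$, the cluster holds a fraction at least $\alpha$ of the points and $|E|\le(B/2)^{2q}$. Because $\langle E,T^{\otimes2q}\rangle\preceq|E||T|^{2q}$, the hypothesis of the decoder holds.

Some returned tensor therefore satisfies

$$|\hat b-b_i|\le CqR^{i-1}\omega^{C/q}\le(\eta/k)R^i ,$$

by the choice of $R$. Dividing $b$ by $1+\hat b$ preserves the coefficients below degree $i$ and replaces $b_i$ by $b_i-\hat b$. This completes the induction, and a union bound over $i$ and $j$ finishes the proof. □

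### 5.2 PARTITIONING THE SPACE

Assume that the conclusion of Lemma 7 holds. For each pair $m,m'\in\mathcal L$, choose a linear functional $\Lambda_{m,m'}$ of norm at most one with

$$\Lambda_{m,m'}(m'/m-1)=\|m'/m-1\|.$$

Say that a point $x$ *fits* $m$ if

$$|\Lambda_{m,m'}(e^{z\cdot x}/m-1)|\le3\eta\qquad\text{for all }m'\in\mathcal L .$$

Say that cluster $j$ is *close* to $m$ if $\|M_j/m-1\|\le9\eta$. The algorithm can test the first property, and the next lemma relates it to the second.

**Lemma 8** *With probability at least $1-\epsilon$, a point $x\sim\mu_j$ fits $m_j$, and cluster $j$ is close to every candidate that $x$ fits.*

**Proof** A functional of norm at most one has the form $\Lambda(f)=\sum_i\langle T_i,f_i\rangle$ with $|T_i|\le R^{-i}$. If $R\ge4r$, Lemma 6 bounds the $L^{2r}$ norm of $\Lambda(a(x)-1)$ by $\sum_{i\ge1}(2r/R)^i\le4r/R$. The absolute value of this variable therefore exceeds $8r/R$ with probability at most $4^{-r}$.

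Choose a power of two $r=O(q\ell)$ with $|\mathcal L|^24^{-r}\le\epsilon$. Our choice of $R$ makes $8r/R\le\eta$. Apply the bound to the functionals $f\mapsto\Lambda_{m,m'}(fM_j/m)$. With probability at least $1-\epsilon$, for all $m,m'$,

$$|\Lambda_{m,m'}(e^{z\cdot x}/m-M_j/m)|\le\eta\|M_j/m\|.\tag{6}$$

Taking $m=m_j$ shows that $x$ fits $m_j$, since $\eta(1+\eta)+\eta\le3\eta$.

Suppose that $x$ fits $m$, and let $\tau=\|m_j/m-1\|$. Then $\|M_j/m-m_j/m\|\le\eta(1+\tau)$. Using (6) with $m'=m_j$,

$$\tau\le\eta(1+\tau)+\eta(1+\eta)(1+\tau)+3\eta .$$

Thus $\tau\le7\eta$, and $\|M_j/m-1\|\le\tau+\eta(1+\tau)\le9\eta$. □

Each candidate defines the set of points that fit it. By Lemma 8, some $N$ of these sets cover all but $65\epsilon$ of the law of $X'$. We run greedy set cover on a fresh unlabeled sample for $N'=\lceil8n\log^2(1/\epsilon)\rceil$ steps. Since $N'\geq N\log(1/\epsilon)$, the uncovered fraction exceeds the best achievable with $N$ sets by at most $\epsilon$.

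A sample of size $CN'\epsilon^{-2}\log(2|\mathcal L|)$ estimates the mass of every union of at most $N'$ sets to within $\epsilon$, with probability at least $1-\epsilon$. The selected sets then cover all but $C\epsilon$ of the mass.

The *cell* of a point is the first selected candidate that it fits. One more cell holds the remaining points. Call $X'$ *good* if it comes from a cluster that is close to its cell. We have shown that $X'$ is good with probability at least $1-C\epsilon$.

### 5.3 DERIVATION OF THE ERROR BOUNDS

The predictor $\hat h$ returns the empirical label frequencies in the cell of $X'$, or any probability vector if that cell has no labeled examples. With $n'$ labels, its mean square distance from the true cell averages is $O(N'/n')$. This is $O(\epsilon^2)$ for the stated number of labels, so estimation adds $O(\epsilon)$ to either bound. The failure events above also cost $O(\epsilon)$. It remains to exhibit good predictors that are constant on cells.

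If clusters $j,l$ are close to the same candidate, then

$$\|M_j/M_l-1\|_R\le\frac{18\eta}{1-9\eta}\le\frac1{50}.$$

Take $t=2(d/\epsilon^2)^{1/q}$. The resolution in Theorem 1 is chosen so that, in the present units, $s=\sigma^2-1/\gamma$ is at least $5k^3R^2t$. Lemma 5 gives

$$\mathrm{TV}(\mu_j*\varphi_s,\mu_l*\varphi_s)\le1/2.\tag{7}$$

*Part (a).* Let $X''=X'+\sqrt sZ$ and $g(X'')=\mathrm E[h(X)\mid X'']$. Write $\mathrm E_j$ for expectation within cluster $j$, and put

$$e_j=\mathrm E_j|h-g|^2,\qquad\bar g_j=\mathrm E_jg,\qquad V_j=\mathrm E_j|g-\bar g_j|^2 .$$

Since $I_\sigma(h)=\mathrm E\,\mathrm{KL}(h\|g)$, Pinsker's inequality gives $\sum_jw_je_j\le I_\sigma(h)$.

The Poincaré inequality for $\mu_j$, with (5) for the first derivative, gives

$$\mathrm E_j\big|\mathrm E[g\mid X']-\bar g_j\big|^2\le V_j/s.\tag{8}$$

Given $X'$, the point $X''$ is independent of $X$. Hence $e_j\ge\mathrm E_j|g-\mathrm E[g\mid X']|^2\ge V_j/2$, and so $\mathrm E_j|h-\bar g_j|^2\le6e_j$.

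If $j,l$ are close to the same candidate, integrate $|\bar g_j-\bar g_l|^2\le2|g-\bar g_j|^2+2|g-\bar g_l|^2$ against the minimum of the two densities in (7). This yields

$$|\bar g_j-\bar g_l|^2\le8(e_j+e_l).$$

On each cell, predict $\bar g_l$, where $l$ has the smallest $e_l$ among the clusters close to that cell. At a good point of cluster $j$ the squared error is at most $2|h-\bar g_j|^2+32e_j$. The total is at most

$$44\sum_jw_je_j+C\epsilon\le44I_\sigma(h)+C\epsilon .$$

*Part (b).* Use the resolution $\sigma/\epsilon$, which multiplies $s$ by at least $\epsilon^{-2}$. The series $M_j/M_l-1$ has no constant term, so its norm with parameter $R/\epsilon$ is at most $\epsilon/50$. Lemma 5 now bounds the distance in (7) by $2\epsilon$.

Let $Y\in\{-1,1\}$, and let $g(X'')\in\{-1,1\}$ be the Bayes classifier at this resolution. By (8), $|\mathrm E_j[Y(g-\bar g_j)]|\le\epsilon$. Assign to each cell the number $\bar g_l\in[-1,1]$ of any cluster close to it. At a good point of cluster $j$, this differs from $\bar g_j$ by at most $4\epsilon$. Its correlation with $Y$ is therefore at least $\mathrm E[Yg]-C\epsilon$. The best choice of a sign for each cell does at least as well, and so has error at most $\mathrm{err}_{\sigma/\epsilon}+C\epsilon$.

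The running time is dominated by $\omega^{O(q)}$ calls to the decoder, each taking time $\omega^{O(q^3)}$. This proves Theorem 1. □

## 6 LIMITS ON LEARNING FROM SAMPLES

Both lower bounds hold for two clusters, with every example labeled and with unlimited computation. The constructions are in Appendix B.

**Theorem 9** *There is a universal $P$ such that, for infinitely many $d$ and in each case below, there is a family of binary problems with the following properties. The two classes are equally likely $P$-clusters, and $\mathrm{err}_\sigma\to0$ uniformly as $d\to\infty$. Every learner with at most $S$ examples has expected error at least $0.4$ on some problem in the family.*

*(i) $1\le\sigma\le d^{1/10}$ and $S=d^{\,c\log d/\log(2\sigma)-2}$.*

*(ii) $\sigma^2=c/\log d$ and $S=2^{cd}$.*

In both cases $I_\sigma(h)\le H(Y\mid X+\sigma Z)\to0$. By (2), the hypothesis of Theorem 1 holds with $\gamma=\epsilon/P$ and $n=O(1/\epsilon)$, independently of $d$.

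Fix a small $\epsilon$. Case (i) shows that resolution $\sigma^2=d^{1/q}/\gamma$ requires $d^{\Omega(q)}$ samples, and that polylogarithmic resolution requires $d^{\Omega(\log d/\log\log d)}$. Case (ii) shows that at resolution $\sigma^2$ of order $1/(\gamma\log d)$, knowledge of the marginal is worth exponentially many samples.

## 7 DISCUSSION

Theorem 1 gives a nonparametric guarantee for learning from local information in high dimension, with a finite unlabeled sample and an explicit algorithm. The algorithm constructs a partition and averages labels over it. It does not maximize the penalized likelihood, since gradient penalties degenerate around isolated labels when $d\ge2$ (Nadler, Srebro, and Zhou, 2009).

Theorem 2 and inequality (2) also identify when the principle is useful. Up to logarithmic factors in scale and factors that depend on the accuracy, a small label complexity amounts to a decomposition of the smoothed marginal into few clusters. Clusters of different classes may share their means, their covariances and any fixed number of higher moments.

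The guarantee concerns labels that survive noise at the scale of these clusters, and says nothing about finer variation inside one cluster. Theorem 9(ii) shows that such variation cannot in general be learned from subexponentially many samples. We have located the transition only up to polylogarithmic factors. The exact threshold, the best dependence on $\epsilon$, and the sample exponent between $q$ and $q^2$ remain open.

## A TECHNICAL RESULTS ON MOMENTS

**Proof of Lemma 5** Let $Q$ be a polynomial of degree at most $k$, with Hermite components $Q_i$. Gaussian hypercontractivity gives

$$\|Q_i\|_2\le k^{i/2}\|Q\|_{1+1/k},\qquad\|Q\|_2\le3^k\|Q\|_1 .$$

Interpolating between $L^1$ and $L^2$ gives $\|Q\|_{1+1/k}\le9\|Q\|_1$. Hence $\|Q_i\|_2\le9k^{i/2}\|Q\|_1$.

Put $b=M_\mu/M_\nu$ and $s_1=k^2R^2$. For $1\le i\le k$, let $g_i=s_1^{-i/2}\langle b_i,H_i\rangle$, where $H_i$ is the Hermite tensor of order $i$. Then $\|g_i\|_2=\sqrt{i!}\,s_1^{-i/2}|b_i|$, and

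$$\Big|\mathrm E\Big[Q(Z)\sum_ig_i(Z)\Big]\Big|\le9\|Q\|_1\sum_{i\geq1}|b_i|R^{-i}\le9\delta\|Q\|_1 .$$

By the Hahn–Banach theorem there is a function $g$ with $|g|\le9\delta\le1/4$, mean zero, and Hermite components $g_i$ up to degree $k$.

Let $\xi$ have density $(1+g)\varphi_1$. Up to degree $k$, the moment generating function of $\sqrt{s_1}\xi$ is $b(z)e^{s_1|z|^2/2}$. Therefore

$$\mu'=\mu*\varphi_{s_1}\qquad\text{and}\qquad\nu'=\nu*\mathrm{Law}(\sqrt{s_1}\xi)$$

have equal moments up to degree $k$.

The bounds on $g$ make the law of $\xi$ a $5/3$-cluster. Poincaré constants are subadditive under convolution, so $\mu'$ and $\nu'$ are $2s_1$-clusters. By Theorem 4, further noise of variance $4kts_1$ brings them within distance $\sqrt d\,t^{-q/2}$. Finally, $\mathrm{TV}(\nu',\nu*\varphi_{s_1})\le5\delta$ and $s_1+4kts_1\le5k^3R^2t$. Additional noise cannot increase the distance. □

**Proof of Lemma 6** For $0\le l\le i$, let $F_l(x)$ be the contraction of $T$ with $a_l(x)$, and put $A(l,r)=\mathrm E|F_l|^{2r}$. We have $F_0=T$, and for $l\ge1$ we have $\nabla F_l=F_{l-1}$ and $\mathrm EF_l=0$. We prove by induction that

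$$A(l,r)\preceq(2r)^{2rl}|T|^{2r}.$$

The case $l=0$ is an identity.

The Poincaré inequality says that a certain quadratic form in the coefficients of a polynomial in $x$ is nonnegative. It therefore holds in the order $\preceq$ when these coefficients are polynomials in $T$. In particular $A(l,1)\preceq A(l-1,1)$, which settles $r=1$.

For $r\ge2$, apply it to the polynomial $|F_l|^r$. The Cauchy–Schwarz inequality is also a sum of squares, so

$$A(l,r)\preceq A(l,r/2)^2+r^2\,\mathrm E\big[|F_l|^{2r-2}|F_{l-1}|^2\big].$$

The binary form $u^r+v^r-u^{r-1}v$ is nonnegative, and hence a sum of squares. Substituting $u=|F_l|^2$ and $v=2r^2|F_{l-1}|^2$ and rearranging gives

$$A(l,r)\preceq2A(l,r/2)^2+(2r^2)^rA(l-1,r).$$

The relation $0\preceq A\preceq B$ implies $A^2\preceq B^2$. By the induction hypothesis, each term on the right is $\preceq\frac12(2r)^{2rl}|T|^{2r}$. □

## B CONSTRUCTIONS FOR THE LOWER BOUNDS

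**Proof of Theorem 9(i)** Divide the coordinates into $B=\lfloor d/b\rfloor$ blocks of size $b=\lfloor d^{1/4}\rfloor$. Any remaining coordinates are independent standard Gaussians. Put

$$r=\Big\lfloor\frac{\log d}{8\log(2\sigma)}\Big\rfloor,\qquad D=\binom br,\qquad G_\zeta(x)=D^{-1/2}\sum_{|A|=r}\zeta_A\prod_{i\in A}\mathrm{sgn}(x_i),$$

where $x\in\mathbb R^b$ and the $\zeta_A$ are independent uniform signs. By Hoeffding's inequality and a union bound over the $2^b$ sign patterns, $\sup|G_\zeta|\le2\sqrt b$ with probability $1-o(1)$. Condition on this event.

Given $Y\in\{-1,1\}$, let the blocks be independent with density $(1+Y\tau G_\zeta)\varphi_1$, where $\tau=1/(4\sqrt b)$. This density is between $1/2$ and $3/2$ times the Gaussian density. Each block is therefore a 3-cluster, and by tensorization so is each class.

Noise flips the signs independently, with correlation $\rho=\frac2\pi\arctan(1/\sigma)\ge1/(2\sigma)$. On a noisy block, $G_\zeta$ has mean $Y\tau\rho^r$ and variance at most $3/2$. Summing over blocks and applying Chebyshev's inequality,

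$$\mathrm{err}_\sigma\le\frac{3}{2B\tau^2\rho^{2r}}=O(d^{-1/4}).$$

Average the joint law of $S$ training examples and one test example over $\zeta$. Compare it with the law under which the points are Gaussian and the labels are independent uniform signs. For independent unconditioned $\zeta,\zeta'$,

$$1+\chi^2\le(1+o(1))\,\mathrm E\Big(1+\frac{\tau^2\langle\zeta,\zeta'\rangle}D\Big)^{B(S+1)}\le(1+o(1))\exp\frac{\tau^4B^2(S+1)^2}{2D}.$$

If $S\le\sqrt D/(2d)$, the two laws are within total variation $0.1$ for large $d$ whenever $S\geq1$. When there are no training examples, the error is $1/2$ by the symmetry $\zeta\mapsto-\zeta$. In either case the average error of any learner is at least $0.4$. Finally, $D\ge(b/r)^r\ge d^{r/5}$ for large $d$, which gives the stated $S$. □

**Proof of Theorem 9(ii)** For infinitely many $b$ there is a $b\times(b/2)$ binary matrix $A$, with at most six ones in each row and column, such that every nonzero solution of $A^\top\xi=0$ over $\mathbb F_2$ has weight at least $cb$ (Gallager, 1963).

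The quotient $V=\mathbb F_2^b/\mathrm{im}A$ has at least $2^{b/2}$ elements. The walk on $V$ that adds a random unit vector has eigenvalues $1-2\,\mathrm{weight}(\xi)/b$, indexed by the solutions $\xi$. Its spectral gap is therefore at least $2c$.

Choose $\chi:V\to\mathbb R/2\mathbb Z$ with independent uniform values. In the torus $(\mathbb R/2\mathbb Z)^b$, consider the grid of points $v+te_i$, with $v\in\{0,1\}^b$ and $t\in[0,1]$. Give each vertex the value of $\chi$ at its class in $V$. Extend $\chi$ along each edge at constant speed, following the shorter arc. The extension is 1-Lipschitz along the grid and invariant under translation by $\mathrm{im}A$.

Draw $v,i,t$, a vector $U\in(\mathbb R/2\mathbb Z)^{b/2}$, and $Y\in\{0,1\}$ independently and uniformly. With exponentials taken coordinatewise, put

$$X=\Big(e^{\pi\mathrm i(v+te_i+AU)},\ e^{2\pi\mathrm iU},\ e^{\pi\mathrm i(\chi(v+te_i)+Y)}\Big)\in\mathbb C^{3b/2+1}.$$

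The real dimension is $d=3b+2$.

*Each class is a cluster.* Fix $Y$ and a smooth function $f$. The map $U\mapsto X$ is $C$-Lipschitz, so the Poincaré inequality of the torus gives $\mathrm E\,\mathrm{Var}_Uf\le C\,\mathrm E|\nabla f|^2$.

The average $\bar f=\mathrm E_Uf$ is a function on the grid, with $\mathrm E|\partial_t\bar f|^2\le C\,\mathrm E|\nabla f|^2$. It is invariant under $\mathrm{im}A$, because such a translation is undone by an integer shift of $U$. The spectral gap on $V$ bounds the variance of its vertex values by $C\,\mathrm E|\partial_t\bar f|^2$. Integrating along edges gives the same bound for $\mathrm{Var}\,\bar f$. Adding the two variances proves the Poincaré inequality for smooth functions, which is all that (2) uses.

*The label survives the noise.* Suppose that two support points agree to within $\delta$ in every coordinate. Their second blocks show that $U-U'$ is within $O(\delta)$ of an integer vector in every coordinate. Since $A$ is sparse, their first blocks show that their grid points agree coordinatewise to within $O(\delta)$, after a translation by $\mathrm{im}A$.

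Such grid points lie on one edge or near a common vertex, so their values of $\chi$ differ by $O(\delta)$. For a small universal $\delta$, the last coordinate then forces $Y=Y'$. When $\sigma^2=c/\log d$, the noise moves every coordinate by less than $\delta/2$ with probability $1-o(1)$. Thus $\mathrm{err}_\sigma\to0$.

*The label cannot be learned.* The training sample depends on $\chi$ at no more than $2S$ elements of $V$. With probability at least $1-4S/|V|$, neither endpoint of the test edge is among them. On this event, add one to $\chi$ on the set of these endpoints and flip the test label. This preserves the probability measure, the training sample and the test point. The conditional error is therefore $1/2$, and the total error is at least $0.4$ when $S\le|V|/20$.

Finally, adding Gaussian noise of variance $1/d$ to $X$ gives each class a smooth positive density and preserves all three properties. The Poincaré inequality then extends to locally Lipschitz functions by approximation. □
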